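\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\F}{\mathrm F}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\mm}{\mathsf m}
\newcommand{\WC}{$(\mathsf{WC})$}
\newcommand{\HB}{$(\mathsf{HB})$}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Regularity of Sinkhorn iterates for well-conditioned measures,\\ uniformly in the regularization and the dimension}
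\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a regularity theory for Sinkhorn's algorithm, with quadratic cost and exact integration, between two strongly log-concave and log-smooth measures on $\R^d$. The standard bounds on third and higher derivatives of entropic potentials diverge as the regularization $\eps$ tends to zero. We show that, from any convex initialization and after $O(1/\eps)$ iterations, (1) the Jacobian of the resulting transport map is Lipschitz in the Frobenius norm, and (2) if the log-densities have bounded derivatives of orders $2,\dots,m$ in operator norm, then the map has bounded derivatives of orders $1,\dots,m$. The constants are independent of $\eps$, the iteration, the initialization, and the dimension. In (1), the constant is quasi-polynomial in the condition number. The bounds hold in particular for the entropic Brenier map. As an application to variational inference, we show that for well-conditioned initial potentials the iterates converge, as $\eps\to0$, to a global classical solution of the parabolic Monge--Amp\`ere equation.
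\end{abstract}

\section{Introduction}

This paper shows that Sinkhorn's algorithm between well-conditioned measures is a \emph{smoothing} procedure, and that the smoothness it creates survives both small regularization and high dimension. We begin with the origin of the question.

Variational inference (VI) can be posed as a search for a transport map. One fixes a reference measure $\mu$ and minimizes $\KL((\nabla\phi)_\sharp\mu\,\|\,\nu)$ over convex $\phi$, where $\nu$ is the posterior. \citet{JCP} obtained end-to-end guarantees in this way for mean-field VI. Their approximation rates rest on bounds for higher derivatives of the optimal map (their Theorem 5.4), which they derive by reducing the Monge--Amp\`ere equation for product measures to ordinary differential equations. They also observe that the objective stays convex when the product structure is dropped. To make use of this, one needs an iteration on general convex potentials whose \emph{iterates} stay regular.

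Sinkhorn's algorithm with regularization $\eps$ is a natural candidate. Its iterates are automatically convex, and as $\eps\to0$ it formally becomes a mirror flow for the KL objective \citep{Ber,DKPS}. The difficulty is that the $j$th derivative of an iterate is a $j$th cumulant divided by $\eps^{j-1}$. For well-conditioned measures, moment estimates bound it by $\eps^{1-j/2}$. This is uniform in $\eps$ when $j=2$, as in the entropic form of Caffarelli's contraction theorem \citep{CP}, and it diverges for every $j\ge3$. We show that the missing cancellation builds up over about $1/\eps$ iterations.

\subsection*{Main contributions}

\paragraph{Regularity of Sinkhorn iterates.}
Let $\mu=e^{-U}$ and $\nu=e^{-V}$, with $\ell I\preceq\nabla^2U,\nabla^2V\preceq LI$ and $\kappa=L/\ell$. Let $T_n$ be the gradient of the $n$th Sinkhorn potential, started from any finite convex function. For every $\eps>0$ and $n\ge5/(\eps\ell)$, we prove that
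\[
\|DT_n(x)-DT_n(y)\|_\F\le e^{C\log^2(2\kappa)}\sqrt L\,\|x-y\|\,,
\]
where $C$ is universal (Theorem~\ref{thm:main}). No third derivatives of $U$ or $V$ are assumed. Each further derivative of $U$ and $V$ that is bounded in operator norm gives one further uniformly bounded derivative of $T_n$, for $n\ge6/(\eps\ell)$ (Theorem~\ref{thm:higher}).

The proof runs the algorithm backwards as a Markov chain. Along this chain, a matrix built from the Hessians and its inverse are both nearly submartingales. Kantorovich's inequality then forces the arithmetic and harmonic means of this matrix together as the time horizon shrinks. No regularity theory for partial differential equations is used.

\paragraph{Application to VI.}
Under the same assumptions, we obtain Gaussian approximations of the conditional laws of the Sinkhorn couplings and, for Gaussian $\mu$, polynomial approximations of the maps that are uniform in $\eps$. For well-conditioned initial potentials, we prove that the iterates converge as $\eps\to0$ to a global classical solution of the parabolic Monge--Amp\`ere equation. This solution obeys a dimension-free smoothing estimate and tends exponentially fast to the Brenier map (Theorem~\ref{thm:flow}).

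\paragraph{Organization.}
Section~\ref{sec:back} recalls the algorithm and the covariance inequalities we need. Section~\ref{sec:reg} states the regularity results, and Section~\ref{sec:app} gives the applications. All proofs are in the appendices.

\subsubsection*{Related work}

The closest work is that of \citet{CP}. They bound the Hessians of entropic potentials uniformly in $\eps$ and $d$ using the Brascamp--Lieb and Cram\'er--Rao inequalities, and thereby recover the theorem of \citet{Caf}. Their inequality~\eqref{eq:sandwich} is our starting point. For other entropic approaches to Hessian bounds, see \citet{FGP,GS}. Bounds on higher derivatives, with negative powers of $\eps$, appear in \citet{Gen,MNW}. We know of no earlier bound beyond the Hessian that is uniform in $\eps$ and $d$.

For unregularized transport, \citet{KK} prove a dimension-free third-order estimate under additional assumptions on the third derivatives of $U$ and $V$. They use Calabi's computations in the metric $\nabla^2\phi$, whose Bakry--\'Emery curvature is non-negative by \citet{Kol}. Entropic potentials satisfy a non-local equation, to which those computations do not apply. Our Lemma~\ref{lem:var} is a discrete counterpart of Kolesnikov's curvature bound and of the reverse Poincar\'e inequality \citep[\S4.7]{BGL}.

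Other ingredients have precedents too. Playing subsolutions against each other is the mechanism of the Evans--Krylov theorem \citep[see][]{CC}, and related arguments treat harmonic functions of linear growth under curvature bounds \citep{CCM}. Tracking a ratio of upper and lower averaged matrices across scales, at a cost $\exp(C\log^2\kappa)$, parallels the high-contrast homogenization theory of \citet{AK}.

Finally, \citet{Ber} proved convergence of Sinkhorn's algorithm to a parabolic equation in compact settings. \citet{DKPS} studied the limit on $\R^d$, assuming that a sufficiently regular solution exists.

\section{Background on entropic optimal transport}\label{sec:back}

We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of a matrix or multilinear form, and $\|\cdot\|_\F$ for the Frobenius norm. For a random vector, $\Var f=\E\|f-\E f\|^2$ and $\|f\|_p=(\E\|f\|^p)^{1/p}$. For $a\ge1$, the symbol $C_a$ denotes a constant bounded by $\exp(C\log^2(2a))$ with $C$ universal. It may change from line to line.

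Our assumption on the probability densities $\mu=e^{-U}$ and $\nu=e^{-V}$ is that they are \emph{well-conditioned}:
\begin{enumerate}[label=\WC,leftmargin=4em]
\item $U,V\in C^2(\R^d)$ and $\ell I\preceq\nabla^2U,\nabla^2V\preceq LI$, with $\ell>0$. We set $\kappa=L/\ell$.
\end{enumerate}
Fix $\eps>0$. Put $W_n=U$ for even $n$ and $W_n=V$ for odd $n$. Starting from a convex $\phi_0:\R^d\to\R$, Sinkhorn's algorithm is the recursion
\begin{equation}\label{eq:sink}
\psi_n=\phi_n+\eps W_n\,,\qquad
\phi_n(x)=\eps\log\int e^{(\ip{x,y}-\psi_{n-1}(y))/\eps}\dd y\,.
\end{equation}
The usual initialization is $\phi_0=\frac12\|\cdot\|^2$. We write $T_n=\nabla\phi_n$ and $B_n=\nabla^2\psi_n$.

The solution of the Schr\"odinger system is a pair of finite convex functions which forms an orbit of period two for~\eqref{eq:sink} \citep[see][]{Nut,CP}. We denote its even member by $\phi^\star_\eps$. The map $T^\star_\eps=\nabla\phi^\star_\eps$ is the \emph{entropic Brenier map} \citep{PNW}. The \emph{Brenier map} $T^\star$ is the unique gradient of a convex function that pushes $\mu$ to $\nu$ \citep{Bre}.

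The conditional laws of the Sinkhorn couplings are the Markov kernels
\[
K_n(x,\mathrm dy)=e^{(\ip{x,y}-\psi_{n-1}(y)-\phi_n(x))/\eps}\dd y\,.
\]
They have Gaussian tails, which justifies differentiating under the integral and integrating by parts for the polynomially growing functions used below. For $Y\sim K_n(x,\cdot)$,
\[
T_n(x)=\E Y\,,\quad \eps\nabla^2\phi_n(x)=\Cov Y\,,\quad \E\nabla\psi_{n-1}(Y)=x\,,\quad \eps\nabla K_nf(x)=\Cov(Y,f(Y))\,.
\]

The inequality of \citet{BL} states that $\Var f\le\E\ip{\nabla f,(\nabla^2h)^{-1}\nabla f}$ under a probability density $e^{-h}$ with $h\in C^2$ and $\nabla^2h\succ0$. A standard consequence, valid whenever $h$ is $c^{-1}$-strongly convex, is the Poincar\'e inequality for vector-valued $f$:
\begin{equation}\label{eq:poinc}
\|f-\E f\|_p\le C(p)\sqrt c\,\bigl\|\,\|Df\|_\F\bigr\|_p\,,\qquad p\ge2\,,\quad C(2)=1\,.
\end{equation}
Cauchy--Schwarz and Brascamp--Lieb give, respectively, the two halves of
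\begin{equation}\label{eq:two}
\eps\ip{\nabla K_nf,(\nabla^2\phi_n)^{-1}\nabla K_nf}(x)\le\Var f(Y)\le\eps\,\E\ip{\nabla f,B_{n-1}^{-1}\nabla f}(Y)\,.
\end{equation}
The first half does not require $f$ to be differentiable. Taking $f(y)=\ip{\xi,y}$ and $f(y)=\ip{\xi,\nabla\psi_{n-1}(y)}$ yields
\begin{equation}\label{eq:sandwich}
(K_nB_{n-1})^{-1}\preceq\nabla^2\phi_n\preceq K_n(B_{n-1}^{-1})\,.
\end{equation}
Iterating this inequality, as \citet{CP} do at the fixed point, gives Hessian bounds.

\begin{lemma}\label{lem:hess}
Assume \WC\ and let $\alpha=(2\kappa)^{-1/2}$. If $n\ge3/(\eps\ell)$, then $\psi_{n-1}$ is $\alpha$-strongly convex and
\begin{equation}\label{eq:hess}
\alpha I\preceq B_n\preceq(\alpha^{-1}+\eps L)\,I\,.
\end{equation}
If $\phi_0\in C^2$ and~\eqref{eq:hess} holds for $n=0$, then it holds for all $n$.
\end{lemma}

\section{Regularity of Sinkhorn iterates}\label{sec:reg}

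The core of the argument applies to any sequence $(W_n)$ in~\eqref{eq:sink} for which the following Hessian bounds hold.
\begin{enumerate}[label=\HB,leftmargin=4em]
\item For some $\beta\ge2$ and all $n\ge0$, the functions $W_n$ and $\psi_n$ are $C^2$, with $0\preceq\nabla^2W_n\preceq LI$ and $\beta^{-1}I\preceq B_n\preceq\beta I$.
\end{enumerate}
Under \WC\ with $\eps L\le1$, Lemma~\ref{lem:hess} gives \HB\ with $\beta=3\sqrt\kappa$ once the first $\lceil3/(\eps\ell)\rceil$ iterations are discarded.

\subsection{Running the algorithm backwards}

Given $n$ and $x$, define a Markov chain and a matrix process, for $0\le j\le n$, by
\[
X_0=x\,,\qquad X_{j}\mid X_{j-1}\sim K_{n-j+1}(X_{j-1},\cdot)\,,\qquad A_j=B_{n-j}(X_j)^{(-1)^j}\,.
\]
Let $\delta=\eps L\beta$. By~\eqref{eq:sandwich} and \HB, we have $B_n^{-1}\preceq K_nB_{n-1}$ and $B_n\preceq(1+\delta)K_n(B_{n-1}^{-1})$. Hence, for either choice of sign,
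\begin{equation}\label{eq:sub}
A_j^{\pm1}\preceq e^{\delta r}\,\E[A_{j+r}^{\pm1}\mid X_j]\,.
\end{equation}
The second property of the chain is that its early steps reveal little about its endpoint.

\begin{lemma}[Convexity of the variance]\label{lem:var}
Assume \HB. Let $1\le t\le n$, let $f$ be bounded and vector-valued, and set $f_j(y)=\E[f(X_t)\mid X_j=y]$. Then $\E\Var(f_j(X_j)\mid X_{j-1})$ is non-decreasing in $j\in\{1,\dots,t\}$. Consequently, for $s\le t$,
\[
\Var f_s(X_s)\le\frac st\Var f(X_t)\,,\qquad \|Df_0(x)\|_\F^2\le\frac{\beta}{t\eps}\Var f(X_t)\,.
\]
\end{lemma}

For $r\le n$, we measure the randomness of $A_r$ by its \emph{contrast} and its \emph{deviation}:
\[
\theta(n,r)=\sup_x\bigl\|(\E A_r)^{1/2}(\E A_r^{-1})^{1/2}\bigr\|\,,\qquad
v(n,r)=\sup_{x,\;\|\xi\|=1,\;\pm}\bigl(\Var(A_r^{\pm1}\xi)\bigr)^{1/2}\,.
\]
Here $\E A_r^{-1}$ means $\E[A_r^{-1}]$. Both quantities are at most $\beta$. The next lemma shows that both improve when the horizon is shortened. Its first part needs no smallness, and its second part gives the diffusive rate once $v$ is small.

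\begin{lemma}[Improvement across scales]\label{lem:improve}
Assume \HB. Let $1\le s\le r$, $s+r\le n$, and $\delta r\le1$. Then
\begin{equation}\label{eq:kant}
\theta(n,s)-1\le\tfrac12\bigl(\theta(n-s,r)-1\bigr)+\beta\delta r+8\beta^4\sqrt{s/r}\,.
\end{equation}
If $r=2s$, then also
\begin{equation}\label{eq:dyadic}
v(n,s)\le2^{-1/2}\,v(n,r)+8\beta^3\,v(n-s,r)^2+8\beta\delta r\,.
\end{equation}
\end{lemma}

\subsection{Lipschitz bounds for the Jacobian}

Iterating Lemma~\ref{lem:improve} down to a single step gives a smoothing estimate of parabolic type, in which $n\eps$ plays the role of time.

\begin{theorem}[Smoothing]\label{thm:smooth}
Assume \HB. For all $n\ge1$ and all unit vectors $e$,
\[
v(n,1)^2\le C_\beta\Bigl(\eps L+\frac1n\Bigr)\,,\qquad
\sup_x\|\partial_eDT_n(x)\|_\F\le C_\beta\sqrt{L+\frac1{n\eps}}\,.
\]
\end{theorem}

Together with Lemma~\ref{lem:hess}, this yields our main result.

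\begin{theorem}[Uniformly Lipschitz Jacobians]\label{thm:main}
Assume \WC. For every $\eps>0$, every convex $\phi_0:\R^d\to\R$, and every $n\ge5/(\eps\ell)$,
\[
\|DT_n(x)-DT_n(y)\|_\F\le C_\kappa\sqrt L\,\|x-y\|\qquad\text{for all }x,y\in\R^d\,.
\]
\end{theorem}

\begin{remark}
The theorem controls two of the three indices of $D^2T_n$ in the Frobenius norm. It cannot control all three: for $d$-fold products of a one-dimensional example with non-affine $T_n$, the full Frobenius norm grows like $\sqrt d$.
\end{remark}

\subsection{Derivatives of all orders}

\begin{theorem}[Higher regularity]\label{thm:higher}
Assume \WC\ and let $k\ge2$. Suppose that $U,V\in C^{k+1}$, with $\|D^jU\|,\|D^jV\|\le\Lambda L^{j/2}$ everywhere for $3\le j\le k+1$. For every $\eps>0$, every convex $\phi_0:\R^d\to\R$, every $n\ge6/(\eps\ell)$, and all unit vectors $e_1,\dots,e_k$,
\[
\sup_x\|\partial_{e_1}\cdots\partial_{e_k}DT_n(x)\|_\F\le C(k,\kappa,\Lambda)\,L^{k/2}\,.
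\]
\end{theorem}

The hypothesis involves only operator norms. For instance, the potential of a logistic regression posterior with design matrix $\mathbf X$ and a Gaussian prior satisfies $\|D^jV\|\le C(j)\|\mathbf X\|^j$ for all $j\ge3$.

\begin{corollary}\label{cor:limit}
Under their respective assumptions, the bounds of Theorems~\ref{thm:main} and~\ref{thm:higher} hold for $T^\star_\eps$, for every $\eps>0$. As $\eps\to0$, we have $T^\star_\eps\to T^\star$ locally uniformly, and the bounds pass to $T^\star$, with the highest derivative bound read as a Lipschitz bound.
\end{corollary}

\section{Application to variational inference}\label{sec:app}

\subsection{Approximating the iterates}

The conditional laws of entropic couplings are commonly approximated by Gaussians as $\eps\to0$ in fixed dimension \citep[e.g.,][]{Pal,PNW}. Our estimates justify this for low-dimensional projections without any relation between $\eps$ and $d$. They also show that a single dictionary approximates all late iterates together with their Jacobians. This is the kind of approximation that \citet[Theorem 5.6]{JCP} use for separable maps.

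\begin{corollary}\label{cor:approx}
Assume \WC, $\eps L\le1$, and $n\ge5/(\eps\ell)$. Let $m\ge1$.
\begin{enumerate}
\item For every $x$ and every linear surjection $P:\R^d\to\R^m$,
\[
\KL\bigl(P_\sharp K_n(x,\cdot)\bigm\|P_\sharp\mathcal N(T_n(x),\eps DT_n(x))\bigr)\le C_\kappa\,\eps L\,m\,.
\]
\item If $\mu=\mathcal N(0,L^{-1}I)$, then the $L^2(\mu)$ projection $\hat T$ of $T_n$ onto polynomial maps of degree at most $m$ satisfies
\[
L\int\|T_n-\hat T\|^2\dd\mu\le\frac{C_\kappa d}{m^2}\,,\qquad\int\|D(T_n-\hat T)\|_\F^2\dd\mu\le\frac{C_\kappa d}{m}\,.
\]
\end{enumerate}
\end{corollary}

We do not claim that $\hat T$ is monotone.

\subsection{The continuous-time flow}

Consider the parabolic Monge--Amp\`ere equation
\begin{equation}\label{eq:pma}
\partial_t\Phi_t=\log\det\nabla^2\Phi_t+U-V\circ\nabla\Phi_t\,.
\end{equation}
With $\nu_t=(\nabla\Phi_t)_\sharp\mu$, the right-hand side is $-\log(\nu_t/\nu)\circ\nabla\Phi_t$. Thus~\eqref{eq:pma} moves the potential against the first variation of $\KL(\cdot\,\|\,\nu)$, with no restriction to a product or compatible family. We translate $\mu$ and $\nu$ so that their modes are at the origin.

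\begin{theorem}[Scaling limit]\label{thm:flow}
Assume \WC, with $\nabla U(0)=\nabla V(0)=0$. Let $\phi_0\in C^2$ satisfy $\nabla\phi_0(0)=0$ and $\kappa^{-1/2}I\preceq\nabla^2\phi_0\preceq\kappa^{1/2}I$. As $\eps\to0$, the functions $(t,x)\mapsto\phi_{2\lfloor t/\eps\rfloor}(x)$ converge locally uniformly on $[0,\infty)\times\R^d$ to a continuous function $\Phi$. It satisfies $\Phi_0=\phi_0$ and solves~\eqref{eq:pma} classically for $t>0$. Moreover, for $t>0$,
\begin{gather*}
(3\sqrt\kappa)^{-1}I\preceq\nabla^2\Phi_t\preceq3\sqrt\kappa\,I\,,\qquad
\|\nabla^2\Phi_t(x)-\nabla^2\Phi_t(y)\|_\F\le C_\kappa\sqrt{L+1/t}\;\|x-y\|\,,\\
\|\nabla\Phi_t(x)-T^\star(x)\|\le C_\kappa\bigl(\sqrt{d/L}+\|x\|\bigr)\,e^{-\ell t/(5\sqrt\kappa)}\,.
\end{gather*}
\end{theorem}

The compactness needed to pass to the limit inside $\log\det$ comes from Theorem~\ref{thm:smooth}. The last estimate follows from exponential convergence of the algorithm itself, which is known in several forms \citep{CDG,CCGT}. We prove the pointwise form that we need.

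\section{Conclusion}

For well-conditioned marginals, the covariance inequalities that bound the Hessians of Sinkhorn iterates also bound their third derivatives, and higher ones when the marginals are smoother, uniformly in $\eps$ and $d$.

Several questions remain. Our constant is quasi-polynomial in $\kappa$, and so does not recover the polynomial dependence that \citet{JCP} obtain for product measures. We do not know whether a polynomial bound holds uniformly in $\eps$. Theorem~\ref{thm:flow} gives no rate in $\eps$. Finally, we have analyzed the exact iteration. An implementation would project onto a dictionary at each step, and it remains to show that such a projection can be made to preserve our estimates.

\appendix

\section{Proofs for Section~\ref{sec:back}}

\begin{proof}[Proof of Lemma~\ref{lem:hess}]
If $\psi_n$ is $a$-strongly convex, then~\eqref{eq:poinc} gives $B_{n+1}\preceq(a^{-1}+\eps L)I$. By~\eqref{eq:sandwich}, this upper bound in turn gives $B_{n+2}\succeq g(a)I$, where
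\[
g(a)=\eps\ell+\frac a{1+\eps La}\,.
\]
The function $g$ is increasing, and $g(a)\ge a+\eps\ell-\eps La^2\ge a+\eps\ell/2$ for $a\le\alpha$. Both $\psi_0$ and $\psi_1$ are $\eps\ell$-strongly convex. By induction, $\psi_n$ is $\min\{\alpha,(n+1)\eps\ell/4\}$-strongly convex. Since $4\alpha<3$, the first claim follows. The second claim follows from the same two implications with $a=\alpha$, because $g(\alpha)\ge\alpha$.
\end{proof}

\section{Proofs for Section~\ref{sec:reg}}

\subsection{The backward chain}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
By summing over components, we may take $f$ scalar. Let $d_j=\E\Var(f_j(X_j)\mid X_{j-1})$. For $j<t$, the function $f_j=K_{n-j}f_{j+1}$ is smooth. Apply the second half of~\eqref{eq:two}, then $B_{n-j}\succeq\nabla^2\phi_{n-j}$, and then the first half of~\eqref{eq:two}:
\[
d_j\le\eps\,\E\ip{\nabla f_j,B_{n-j}^{-1}\nabla f_j}(X_j)\le\eps\,\E\ip{\nabla f_j,(\nabla^2\phi_{n-j})^{-1}\nabla f_j}(X_j)\le d_{j+1}\,.
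\]
Martingale increments are orthogonal, so $\Var f_s(X_s)=d_1+\dots+d_s$. This gives the first inequality. For the second, \eqref{eq:two} gives $\eps\beta^{-1}\|\nabla f_0(x)\|^2\le d_1\le t^{-1}\Var f(X_t)$.
\end{proof}

We record two estimates. For $A=A_r^{\pm1}$ and $\bar A=\E A$, expanding the product shows that
\[
\E[(A-\bar A)A^{-1}(A-\bar A)]=\bar A\,(\E A^{-1})\,\bar A-\bar A\,.
\]
All eigenvalues of $A$ and $\bar A$ lie in $[\beta^{-1},\beta]$. Hence $\theta=\theta(n,r)$ and $v=v(n,r)$ satisfy
\begin{equation}\label{eq:equiv}
\beta^{-2}v^2\le\theta^2-1\le\beta^2v^2\,.
\end{equation}
Next, let $j\le r$ and $\delta r\le1$. By~\eqref{eq:sub} and the definition of $\theta$,
\[
e^{-\delta r}A_0\preceq\E A_j\preceq e^{\delta r}\,\E A_r\preceq e^{\delta r}\theta^2(\E A_r^{-1})^{-1}\preceq e^{2\delta r}\theta^2A_0\,.
\]
The same holds for the inverse process. Using~\eqref{eq:equiv}, we obtain
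\begin{equation}\label{eq:drift}
\|\E A_j^{\pm1}-A_0^{\pm1}\|\le\beta\,(e^{2\delta r}\theta^2-1)\le8\beta^3v(n,r)^2+8\beta\delta r\,.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:improve}]
Given $X_s$, the process $(A_{s+j})_j$ is either the matrix process started from $(n-s,X_s)$ or its inverse. The definitions of $\theta$ and $v$ are symmetric under inversion, so the parity of $s$ is irrelevant.

\textbf{Contrast.} Put
\[
A=A_s\,,\qquad H=e^{\delta r}\,\E[A_{s+r}^{-1}\mid X_s]\,,\qquad\sigma=e^{\delta r}\,\theta(n-s,r)\,.
\]
By~\eqref{eq:sub}, $H^{-1}\preceq A\preceq e^{\delta r}\,\E[A_{s+r}\mid X_s]\preceq\sigma^2H^{-1}$. Thus the spectrum of $H^{1/2}AH^{1/2}$ lies in $[1,\sigma^2]$. On that interval, $\lambda+\sigma^2/\lambda\le1+\sigma^2$, which is the estimate behind Kantorovich's inequality. Conjugating the resulting matrix inequality by $H^{1/2}$ gives
\begin{equation}\label{eq:pointwise}
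HAH+\sigma^2A^{-1}\preceq(1+\sigma^2)\,H\,.
\end{equation}
Let $\bar H=\E H$ and $\bar A=\E A$. For a deterministic unit vector $\xi$, Lemma~\ref{lem:var} gives $\E\|(H-\bar H)\xi\|\le e\beta\sqrt{s/r}$. Since $\|H\|\le e\beta$ and $\|A\|\le\beta$,
\[
\bigl|\E\ip{H\xi,AH\xi}-\ip{\bar H\xi,\bar A\bar H\xi}\bigr|\le2e^2\beta^3\sqrt{s/r}\le15\beta^3\sqrt{s/r}\,.
\]
Take expectations in~\eqref{eq:pointwise} and use $I\preceq\beta\bar H$ to get
\[
\bar H\bar A\bar H+\sigma^2\,\E A^{-1}\preceq c\,\bar H\,,\qquad c=1+\sigma^2+15\beta^4\sqrt{s/r}\,.
\]
With $N=\bar A^{1/2}\bar H\bar A^{1/2}$, this reads
\[
\sigma^2\bar A^{1/2}(\E A^{-1})\bar A^{1/2}\preceq cN-N^2\preceq\tfrac14c^2I\,.
\]
Since $\sigma\ge1$, we find $\theta(n,s)\le c/(2\sigma)\le1+\frac12(\sigma-1)+8\beta^4\sqrt{s/r}$. Finally, $\sigma\le\theta(n-s,r)+2\beta\delta r$, which proves~\eqref{eq:kant}.

\textbf{Deviation.} Let $r=2s$. By Lemma~\ref{lem:var}, the standard deviation of $\E[A_r^{\pm1}\xi\mid X_s]$ is at most $2^{-1/2}v(n,r)$. Apply~\eqref{eq:drift} from $(n-s,X_s)$ with $j=s$. It shows that this vector differs from $A_s^{\pm1}\xi$ by at most $8\beta^3v(n-s,r)^2+8\beta\delta r$. The triangle inequality gives~\eqref{eq:dyadic}.
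\end{proof}

\subsection{Lipschitz bounds for the Jacobian}

We first collect what a single step provides. For a list $J$ of $|J|$ unit vectors, $\partial^J$ denotes the corresponding mixed derivative.

\begin{lemma}\label{lem:one}
Suppose that $\psi_{n-1}$ is $\beta^{-1}$-strongly convex. Then $\|\partial^JDT_n\|_\F\le C(k,\beta)\,\eps^{-k/2}$ for $|J|=k\ge1$, with $C(1,\beta)=2\beta^{3/2}$. Under \HB, moreover,
\[
\|\partial_eDT_n\|_\F\le2\beta^{3/2}\,v(n,1)/\sqrt\eps\,.
\]
\end{lemma}

\begin{proof}
Fix $x$, and let $Y\sim K_n(x,\cdot)$ and $Z=Y-T_n(x)$. For a symmetric matrix $M$ with $\|M\|_\F=1$, put $q(y)=\ip{y-T_n(x),M(y-T_n(x))}$. Two applications of~\eqref{eq:poinc} give
\begin{equation}\label{eq:quad}
\Var q(Y)\le4\eps\beta\,\E\|MZ\|^2\le4\eps^2\beta^2\,.
\end{equation}
Differentiating~\eqref{eq:sink} three times gives
\begin{equation}\label{eq:third}
\eps^2\ip{M,\partial_eDT_n(x)}=\E[\ip{e,Z}\,q(Y)]\,.
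\end{equation}
Since $\Var\ip{e,Z}\le\eps\beta$, Cauchy--Schwarz proves the case $k=1$.

In general, $\eps^{|J|}\partial^JK_nf(x)$ is the joint cumulant of $f(Y)$ and the variables $\ip{e,Z}$, $e\in J$. So H\"older's inequality and~\eqref{eq:poinc} give $|\partial^JK_nf(x)|\le C\eps^{-|J|/2}(\Var f(Y))^{1/2}$. Linear $f$ yield $\|\partial^JT_n\|\le C\eps^{(1-|J|)/2}$. The first claim now follows by differentiating, at $x'=x$, the identity
\[
\eps\ip{M,DT_n(x')}=K_nq(x')-q(T_n(x'))\,.
\]

Now assume \HB, and let $G=\nabla\psi_{n-1}(Y)-x$ and $B=B_{n-1}(Y)$. Integration by parts gives $\E G=0$ and $\E[G\,q(Y)]=2\eps M\,\E Z=0$. We may therefore replace $\ip{e,Z}$ in~\eqref{eq:third} by $\ip{e,Z}-\ip{h,G}$, for any fixed vector $h$. With $h=\E B^{-1}e$, the Brascamp--Lieb inequality gives
\[
\Var\bigl(\ip{e,Z}-\ip{h,G}\bigr)\le\eps\,\E\ip{B^{-1}e-h,B\,(B^{-1}e-h)}\le\eps\beta\,v(n,1)^2\,.
\]
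Cauchy--Schwarz and~\eqref{eq:quad} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
By Lemma~\ref{lem:one}, it suffices to bound $v(n,1)$. Set $\eta=10^{-6}\beta^{-8}$. Let $b$ be the least power of two with $8\beta^4b^{-1/2}\le\eta$, and let $m$ be the least integer with $2^{-m}\beta\le\eta$. Then $b^m\le C_\beta$. With $R=\min\{n/2,\eta/(\beta\delta)\}$, we claim that
\[
v(n,1)^2\le\beta^2b^m/R\,,
\]
which implies the theorem. If $R<b^m$, the claim follows from $v\le\beta$.

Otherwise, let $r_0$ be the largest power of two not exceeding $R$, so that $r_0\ge b^m$. Put $r_i=b^{-i}r_0$ for $i\le m$, and continue with $r_{m+i}=2^{-i}r_m$ until the value $1$ is reached. Let $n_i=r_0+\dots+r_i$. Then $n_i\le2r_0\le n$ and $\beta\delta r_i\le\eta$ for every $i$.

\textbf{Reducing the contrast.} Let $a_i=\sup_{n'\ge n_i}\theta(n',r_i)-1$. By~\eqref{eq:kant}, $a_{i+1}\le a_i/2+2\eta$ for $i<m$. Hence $a_m\le2^{-m}\beta+4\eta\le5\eta$.

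\textbf{Diffusive decay.} Let $z_i=2^{i/2}\cdot8\beta^3\sup_{n'\ge n_{m+i}}v(n',r_{m+i})$. By~\eqref{eq:equiv},
\[
z_0^2\le64\beta^8\cdot3a_m\le25^{-2}\,.
\]
Also $64\beta^4\delta r_m\le25^{-2}$. Therefore~\eqref{eq:dyadic} gives
\[
z_{i+1}\le z_i+2^{(1-i)/2}\,(z_i^2+25^{-2})\,.
\]
Since $\sum_{i\ge0}2^{(1-i)/2}<5$, induction shows that $z_i\le2/25$ for all $i$. At the last index, $2^i=r_m$. Thus $v(n,1)^2\le1/r_m\le2b^m/R$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\beta=3\sqrt\kappa$. If $\eps L>1$, then Lemmas~\ref{lem:hess} and~\ref{lem:one} give $\|\partial_eDT_n\|_\F\le2\beta^{3/2}\sqrt L$. If $\eps L\le1$, then \HB\ holds from the index $n_0=\lceil3/(\eps\ell)\rceil\le4/(\eps\ell)$ onwards. Since $(n-n_0)\,\eps\ge1/\ell\ge1/L$, Theorem~\ref{thm:smooth} gives
\begin{equation}\label{eq:v}
v(n,1)^2\le C_\kappa\,\eps L\,,\qquad\|\partial_eDT_n\|_\F\le C_\kappa\sqrt L\,.
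\end{equation}
In both cases, integrate along the segment from $x$ to $y$.
\end{proof}

\subsection{Derivatives of all orders}

Rescaling both spaces by $\sqrt L$ replaces $(\eps,\ell,L)$ by $(\eps L,1/\kappa,1)$ and preserves the values of $DT_n$. From now on, we take $L=1$ and $\beta=3\sqrt\kappa$.

\begin{proof}[Proof of Theorem~\ref{thm:higher}]
Constants $C$ depend only on $(k,\kappa,\Lambda)$, and on $p$ when an $L^p$ norm is bounded. Lemmas~\ref{lem:hess} and~\ref{lem:one} handle $\eps\ge\eps_0$ for any fixed $\eps_0=\eps_0(k,\kappa,\Lambda)>0$. We may therefore assume that $\eps$ is small.

We argue by induction on $k$. Suppose that, for some $n_*\ge5/(\eps\ell)$, we have $\|\partial^JDT_n\|_\F\le C$ whenever $1\le|J|<k$ and $n\ge n_*$. We will prove the bound for $|J|=k$ and $n\ge n_*+2^{1-k}/\eps$. Theorem~\ref{thm:main} starts the induction, and the delays add up to at most $1/\eps\le1/(\eps\ell)$. All indices of iterates below are at least $n_*$.

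\textbf{Step 1: a seminorm.} For a vector field $u$, define
\[
|u|_\eps=\inf_{u=u_1+u_2}\Bigl\{\sup\|Du_1\|_\F+\eps^{-1/2}\sup\|u_2\|\Bigr\}\,.
\]
Under any $K_n(x,\cdot)$, inequality~\eqref{eq:poinc} gives
\begin{equation}\label{eq:fluct}
\|u-\E u\|_p\le C\sqrt\eps\,|u|_\eps\,.
\end{equation}
Suppose that $S$ is orthogonal to all affine functions in $L^2(K_n(x,\cdot))$. Apply~\eqref{eq:poinc} to $f(y)-\ip{\E\nabla f,y}$, and then~\eqref{eq:fluct} to $\nabla f$, to obtain
\begin{equation}\label{eq:orth}
|\E[fS]|\le C\eps\,|\nabla f|_\eps\,\|S\|_2\,.
\end{equation}
By the induction hypothesis, $\partial^JT_n$ and $\partial^J\nabla\psi_n=\partial^JT_n+\eps\,\partial^J\nabla W_n$ are bounded by $C$ for $1\le|J|\le k$. Also, $|\partial^J\nabla\psi_n|_\eps\le C$ for $1\le|J|<k$. The quantity to be controlled is
\[
\mm_n=1+\sup_{|J|=k}|\partial^J\nabla\psi_n|_\eps\,,
\]
which is a priori at most $C/\sqrt\eps$.

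\textbf{Step 2: derivatives of the centered kernel.} Let $p_x$ be the density of $Z=Y-T_n(x)$, where $Y\sim K_n(x,\cdot)$. Then $\eps\nabla_zp_x=-Gp_x$, where
\[
G(x,z)=\nabla\psi_{n-1}(z+T_n(x))-x\,.
\]
Put $G_J=\partial_x^JG$ and $S_J=(\partial_x^Jp_x)/p_x$, both evaluated at $z=Z$. Every $p_x$ has mass one and mean zero. Hence $S_J$ is orthogonal to affine functions when $J\ne\emptyset$. Differentiating the identities $\int Gp_x\dd z=0$ and $\eps\nabla_zp_x=-Gp_x$ in $x$ gives
\begin{equation}\label{eq:leib}
\E G_J=-\sum_{J'\subsetneq J}\E[G_{J'}S_{J\setminus J'}]\,,\qquad
\eps\nabla_zS_J=-\sum_{\emptyset\ne J'\subseteq J}G_{J'}S_{J\setminus J'}\,.
\end{equation}
Let $w_J=1$ if $|J|<k$, and $w_J=\mm_{n-1}$ if $|J|=k$. We claim that, for $1\le|J|\le k$ and all $p\ge2$,
\begin{equation}\label{eq:scores}
\|\E G_J\|\le C\eps\,w_J\,,\qquad\|G_J\|_p\le C\sqrt\eps\,w_J\,,\qquad\|S_J\|_p\le C\,w_J\,.
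\end{equation}

We induct on $|J|$. By the chain rule, $G_J$ is a constant vector plus a linear combination of fields $\partial^{J'}\nabla\psi_{n-1}(Y)$ with $1\le|J'|\le|J|$. The directions are deterministic, and the coefficients are deterministic and bounded. Thus $|G_J|_\eps\le Cw_J$. Likewise, for a unit vector $\xi$, we have $|\nabla\ip{\xi,G_{J'}}|_\eps\le Cw_J$ for $J'\subsetneq J$, and $|\nabla\ip{\xi,G_\emptyset}|_\eps\le C$. The first identity in~\eqref{eq:leib}, with~\eqref{eq:orth} and~\eqref{eq:fluct}, now gives
\[
\|\E G_J\|\le C\eps\,(w_J+\|S_J\|_2)\,,\qquad\|G_J\|_p\le C\sqrt\eps\,w_J+C\eps\,\|S_J\|_2\,.
\]
In the second identity, every term with $J'\ne J$ has $L^p$ norm at most $C\sqrt\eps$, by H\"older's inequality and the induction hypothesis. So~\eqref{eq:poinc} gives
\[
\|S_J\|_p\le C\,(w_J+\sqrt\eps\,\|S_J\|_2)\,.
\]
For $p=2$ and small $\eps$, the last term can be absorbed on the left. This proves~\eqref{eq:scores}.

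Since $\eps\,\partial^JDT_n(x)=\E[ZZ^\top S_J]$, the bounds~\eqref{eq:quad} and~\eqref{eq:scores} imply
\begin{equation}\label{eq:convert}
\|\partial^JDT_n\|_\F\le C\,\mm_{n-1}\qquad\text{for }|J|=k\,.
\end{equation}

\textbf{Step 3: two iterations act almost linearly.} Fix $|J|=k$, and put $u_n=\partial^J\nabla\psi_n$ and $\mm=\mm_{n-1}+\mm_{n-2}$. We show that
\begin{equation}\label{eq:twostep}
\sup\|u_n-K_nK_{n-1}u_{n-2}\|\le C\eps\,\mm\,.
\end{equation}
Let $F_y(h)=\int\nabla\psi_{n-2}(x'+h)\,K_{n-1}(y,\mathrm dx')$. Its derivatives of orders $1,\dots,k$ are bounded. The first bound in~\eqref{eq:scores}, at index $n-1$, says that the derivatives of orders $1,\dots,k$ of
\[
\zeta\mapsto F_y\bigl(T_{n-1}(y+\zeta)-T_{n-1}(y)\bigr)-\zeta
\]
at $\zeta=0$ have operator norm at most $C\eps\mm$, uniformly in $y$. Replacing $T_{n-1}$ by $\nabla\psi_{n-1}$ changes these derivatives by $O(\eps)$.

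Make this replacement, take $y=Y\sim K_n(x,\cdot)$, and substitute $\zeta=T_n(x+h)-T_n(x)$. The argument of $F_Y$ becomes $h+G(x+h,Z)-G(x,Z)$. Applying $\partial^J$ at $h=0$ therefore gives
\begin{equation}\label{eq:faa}
\partial^JT_n(x)=\partial^JF_Y(0)+\sum_{\emptyset\ne J'\subseteq J}\bigl(D\partial^{J\setminus J'}F_Y(0)\bigr)G_{J'}+\mathcal E+O(\eps\mm)\,.
\end{equation}
Here $\mathcal E$ collects the terms with at least two factors $G_{J'}$. Each such factor has $1\le|J'|<k$, so $\E\|\mathcal E\|\le C\eps$ by~\eqref{eq:scores}. The first term on the right has expectation $K_nK_{n-1}u_{n-2}(x)$.

Pair a term of the sum with a unit vector $\xi$. By the symmetry of derivatives, the result is $\ip{K_{n-1}g(Y),G_{J'}}$, where $g=\partial_\xi\partial^{J\setminus J'}\nabla\psi_{n-2}$ is bounded by $C$. The monotonicity in Lemma~\ref{lem:var} and~\eqref{eq:fluct} give $\Var K_{n-1}g(Y)\le C\eps|g|_\eps^2$. Hence
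\[
|\E\ip{K_{n-1}g(Y),G_{J'}}|\le C\|\E G_{J'}\|+C\sqrt\eps\,|g|_\eps\|G_{J'}\|_2\le C\eps\,(1+|g|_\eps)\,w_{J'}\,.
\]
If $|J'|\ge2$, then $|g|_\eps\le C$. If $|J'|=1$, then $|g|_\eps\le\mm$ and $w_{J'}=1$, because $k\ge2$. In both cases, the bound is $C\eps\mm$. Taking expectations in~\eqref{eq:faa}, and using $u_n=\partial^JT_n+O(\eps)$, proves~\eqref{eq:twostep}.

\textbf{Step 4: closing the estimate.} For bounded $u$ and $t\ge0$,
\[
|K_n\cdots K_{n-t+1}u|_\eps\le\frac{C\sup\|u\|}{\sqrt{(t+1)\,\eps}}\,.
\]
This follows from the definition when $t=0$, and from Lemma~\ref{lem:var} otherwise. Iterate~\eqref{eq:twostep} $r$ times, and apply this bound to $u_{n-2r}$ and to each error term. For $r\eps\le1$, we obtain
\begin{equation}\label{eq:duhamel}
\mm_n\le\frac C{\sqrt{r\eps}}+C\sqrt{r\eps}\max_{n-2r\le j<n}\mm_j\,.
\end{equation}
Fix $n'\ge n_*$ and a constant $\tau\le2^{-k}$. Assume $\eps\le\tau$, and let
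\[
N=\lfloor\tau/\eps\rfloor\,,\qquad Q=\max_{1\le j\le N}\sqrt{j\eps}\;\mm_{n'+j}\,.
\]
The terms with $j\le3$ are at most $C$, by the a priori bound. For $j\ge4$, use~\eqref{eq:duhamel} with $r=\lfloor j/4\rfloor$. This gives $Q\le C+C\sqrt\tau\,Q$, with $C$ independent of $\tau$. Choosing $\tau$ small yields $Q\le C$, and so $\mm_n\le C$ for all $n\ge n_*+N$. Since $N+1\le2^{1-k}/\eps$, inequality~\eqref{eq:convert} completes the induction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
If $\phi_0=\phi^\star_\eps$, then $T_n=T^\star_\eps$ for every even $n$. This proves the first claim.

Now let $\eps\le1$, and let $(X,Y)$ follow the entropic coupling of $\mu$ and $\nu$. The map $T^\star_\eps$ is $\beta$-Lipschitz, with $\E T^\star_\eps(X)=\E Y$ and $\E\|Y-T^\star_\eps(X)\|^2\le\eps\beta d$. By Arzel\`a--Ascoli, these maps are precompact for locally uniform convergence. Every limit as $\eps\to0$ is the gradient of a convex function and pushes $\mu$ to $\nu$, so it equals $T^\star$. The bounds pass to the limit by Arzel\`a--Ascoli applied to the derivatives.
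\end{proof}

\section{Proofs for Section~\ref{sec:app}}

We keep the normalization $L=1$ and $\beta=3\sqrt\kappa$.

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
Let $Y\sim K_n(x,\cdot)$ and $\Sigma=DT_n(x)$. The vector $\tilde Y=(\eps\Sigma)^{-1/2}(Y-T_n(x))$ is isotropic, and its Fisher information matrix is $\Sigma^{1/2}(K_nB_{n-1})(x)\,\Sigma^{1/2}$. By~\eqref{eq:sandwich}, this matrix is at most $\theta^2I$, where $\theta=\theta(n,1)$.

The vector $PY$ is an invertible affine image of an $m$-dimensional orthogonal projection of $\tilde Y$. The score of that projection is a conditional expectation of the projected score, so its Fisher information is at most $m\theta^2$. Its Fisher information relative to the standard Gaussian is then at most $m(\theta^2-1)$. The Gaussian log-Sobolev inequality bounds the KL divergence by half of this quantity. Now apply~\eqref{eq:equiv} and~\eqref{eq:v}.

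For the second part, let $T^{(j)}$ be the component of $T_n$ of Hermite degree $j$. By Theorem~\ref{thm:main},
\[
\sum_jj(j-1)\,\|T^{(j)}\|_{L^2(\mu)}^2=\sum_{i=1}^d\int\|\partial_iDT_n\|_\F^2\dd\mu\le C_\kappa d\,.
\]
The two errors are $\sum_{j>m}\|T^{(j)}\|_{L^2(\mu)}^2$ and $\sum_{j>m}j\,\|T^{(j)}\|_{L^2(\mu)}^2$, and the bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Assume $\eps\le1$, and let $n$ be even.

\textbf{Step 1: convergence of the algorithm.} Let $g=\phi^\star_\eps-\phi_0$. For $s\in[0,1]$, run~\eqref{eq:sink} from $\phi_0^s=\phi_0+sg$. Both endpoints satisfy~\eqref{eq:hess}, so \HB\ holds for every $s$. Moreover, $\beta^{-1}I\preceq\nabla^2\phi_j^s\preceq\beta I$ for all $j$, by~\eqref{eq:sandwich} and the assumption on $\phi_0$.

Since the modes are at the origin, $\mu$ and $\nu$ have second moments at most $\kappa d$. The map $T^\star_\eps$ is $\beta$-Lipschitz, and its mean under $\mu$ is the mean of $\nu$. Therefore $\|\nabla g(y)\|\le C_\kappa(\sqrt d+\|y\|)$.

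Differentiating~\eqref{eq:sink} in $s$ gives $\partial_s\phi_n^s(x)=\E g(X_n)$, where $(X_j)$ is the backward chain for the parameter $s$. Since $\nabla^2\phi_j^s\preceq(1-\eps\ell/\beta)B_j^s$, iterating~\eqref{eq:two} yields
\begin{equation}\label{eq:contract}
\|\partial_sT_n^s(x)\|^2\le\beta^2e^{-n\eps\ell/\beta}\,\E\|\nabla g(X_n)\|^2\,.
\end{equation}
To bound the last expectation, put $c_j=\E\ip{X_j,T^s_{n-j}(X_j)}$. Integration by parts gives
\[
c_{j+1}+\eps\,\E\ip{X_{j+1},\nabla W_{n-j-1}(X_{j+1})}=c_j+\eps d\,.
\]
The second term is non-negative, so $c_n\le\ip{x,T_n^s(x)}+n\eps d$. By strong convexity of $\phi_0^s$,
\[
\E\|X_n\|^2\le C_\kappa\bigl(|\ip{x,T_n^s(x)}|+(1+n\eps)\,d\bigr)\,.
\]
At $x=0$, integrating~\eqref{eq:contract} from $s=1$ gives $\|T_n^s(0)\|\le C_\kappa\sqrt d$. Hence $|\ip{x,T_n^s(x)}|\le C_\kappa(d+\|x\|^2)$ for all $x$. A second use of~\eqref{eq:contract} gives
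\begin{equation}\label{eq:conv}
\|T_n(x)-T^\star_\eps(x)\|\le C_\kappa\,(\sqrt d+\|x\|)\,e^{-n\eps\ell/(3\beta)}\,.
\end{equation}

\textbf{Step 2: consistency.} In the remaining steps, unlabelled constants may depend on $d$. Let $\phi_n^*$ be the convex conjugate of $\phi_n$, and put $\mathcal D(x,y)=\phi_n(x)+\phi_n^*(y)-\ip{x,y}$. From~\eqref{eq:sink},
\begin{equation}\label{eq:laplace}
\frac{\phi_{n+2}(x)-\phi_n(x)}\eps=\log\int\frac{e^{-\mathcal D(x,y)/\eps-V(y)}}{\int e^{-\mathcal D(x',y)/\eps-U(x')}\dd x'}\dd y\,.
\end{equation}
Substitute $y=T_n(x)+\sqrt\eps\,u$ and $x'=\nabla\phi_n^*(y)+\sqrt\eps\,w$. The factors $\eps^{d/2}$ cancel. The quantity $\mathcal D(x,y)/\eps$ lies between $\|u\|^2/(2\beta)$ and $\beta\|u\|^2/2$, and the same holds for $\mathcal D(x',y)/\eps$ in terms of $w$.

Let $x$ range over a compact set, on which $T_n$ is bounded by Step 1. The inner integral then lies between $C^{-1}e^{-C\eps\|u\|^2}$ and $C$. For small $\eps$, the outer integrand is therefore at most $Ce^{-\|u\|^2/(4\beta)}$, and it is bounded below on $\|u\|\le1$. So~\eqref{eq:laplace} is locally bounded, uniformly in $n$ and small $\eps$.

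When $n\eps\ge t_0>0$, Theorem~\ref{thm:smooth} makes $\nabla^2\phi_n$ and $\nabla^2\phi_n^*$ uniformly Lipschitz. For bounded $u$ and $w$, we then have
\[
\frac{\mathcal D(x,y)}\eps=\tfrac12\ip{u,\nabla^2\phi_n(x)^{-1}u}+O(\sqrt\eps)\,,\qquad
\frac{\mathcal D(x',y)}\eps=\tfrac12\ip{w,\nabla^2\phi_n(x)\,w}+O(\sqrt\eps)\,.
\]
By dominated convergence, \eqref{eq:laplace} equals
\[
\log\det\nabla^2\phi_n(x)+U(x)-V(T_n(x))+o(1)\,,
\]
uniformly over such $n$ and locally uniformly in $x$.

\textbf{Step 3: the limit.} By Steps 1 and 2 and Arzel\`a--Ascoli, every sequence $\eps\to0$ has a subsequence along which $\phi_{2\lfloor t/\eps\rfloor}$ converges locally uniformly to a continuous $\Phi$ with $\Phi_0=\phi_0$. By Theorem~\ref{thm:smooth} and interpolation, the gradients and Hessians converge locally uniformly on $\{t>0\}$, and their limits are jointly continuous there. Summing the expansion of Step 2 over $n$ shows that $\Phi$ solves~\eqref{eq:pma} classically. The stated estimates follow from the Hessian bounds of Step 1, Theorem~\ref{thm:smooth}, inequality~\eqref{eq:conv}, and Corollary~\ref{cor:limit}.

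Finally, let $\omega$ be the difference of two subsequential limits. On a bounded time interval, $\omega$ has at most quadratic growth and vanishes at $t=0$. It solves
\[
\partial_t\omega=\tr(a\nabla^2\omega)+\ip{b,\nabla\omega}\,,\qquad0\prec a\preceq\beta I\,,\quad\|b\|\le C(1+\|x\|)\,.
\]
For large $C'$, the function $\chi=e^{C't}(1+\|x\|^2)^2$ is a strict supersolution. The maximum principle gives $|\omega|\le\gamma\chi$ for every $\gamma>0$. Hence $\omega=0$, and the whole family converges.
\end{proof}

\end{document}
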